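# Combing Stochastic Fields: Invariant Priors of Finite Range and the Fundamental Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a random wind field has no preferred place or direction, and that distant regions are independent. Must the wind be calm somewhere? We show that it must in the plane, and that it need not in any higher dimension. More generally, we consider stochastic fields on $\mathbb R^n$, $n\ge2$, with an arbitrary fiber group and fiber representation, whose values are constrained to an invariant manifold. We determine exactly when such a field can be both invariant and finitely dependent. The criterion is that the fiber group lifts to a compact group acting on the universal cover. Higher homotopy groups, which obstruct equivariant interpolation, play no role. When the criterion holds, finitely dependent priors are dense among all invariant priors on the given component. As an application, we decide when the quadratic covariance activation of Steerable Conditional Neural Processes is forced to produce singular covariances.

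## 1. Introduction

Many fields in physics obey a pointwise constraint. A magnetisation has unit length, a crystal orientation is a frame, and a covariance factor should be invertible. A prior for such a field ought to respect the constraint as well as the symmetries of space.

Holderrieth, Hutchinson and Teh (2021) formalised the second requirement. They showed that invariant priors on steerable fields correspond to equivariant posterior maps, classified the Gaussian ones, and built Steerable Conditional Neural Processes (SteerCNPs) on this basis. Constraints appear inside their model. It predicts covariances of the form $A(x)A(x)^T$, where the columns of $A$ are steerable fields, so the prediction is nondegenerate only where these columns form a frame.

We ask which constraints an invariant stochastic field can satisfy. Without a further condition the answer is trivial, because a constant field with a uniformly random orientation is invariant. That field agrees on one direction across all of space. We rule this out by requiring that distant regions be independent.

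Topology suggests that the resulting problem should rarely be solvable. A smooth nondegenerate Gaussian vector field has zeros. One can instead place independent unit vectors at scattered points and interpolate, but the Borsuk–Ulam theorem forbids doing this equivariantly. It turns out that the *law* of a field can be invariant although the local rule producing it is not equivariant. This freedom removes every obstruction beyond the fundamental group.

We prove three things.

1. We give a necessary and sufficient condition for a constraint to admit an invariant, finitely dependent field, and we show that such fields are then dense (Theorem 1).
2. For necessity, we show that every stationary finitely dependent field in dimension $n\ge2$ has a stationary lift to the universal cover, whatever the fundamental group (Theorem 2).
3. For sufficiency, we construct a local random interpolation with invariant law for every compact Lie group acting on a simply connected manifold (Theorem 3).

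## 2. Constrained Fields

Throughout, $n\ge2$, the fiber group $H\subset O(n)$ is closed, and $\rho:H\to O(d)$ is a continuous representation. The group $G=T(n)\rtimes H$ acts on fields $F:\mathbb R^n\to\mathbb R^d$ by
$$g.F(x)=\rho(h)F(g^{-1}x),\qquad g=t_{x'}h .$$

A *constraint* is a non-empty smooth embedded submanifold $Y\subset\mathbb R^d$, without boundary, that is invariant under $\rho(H)$. It need not be compact or connected. The main examples are:

1. **Fields without zeros:** $Y=\mathbb R^d\setminus\{0\}$, or the unit sphere.
2. **Frame fields:** $Y=\mathrm{GL}(d)$ or $SO(d)$, inside $d$ stacked copies of $\rho$.
3. **Order parameters:** any orbit of $\rho(H)$, such as the projective plane of nematic directors.

A *$Y$-valued stochastic field* is a random element $F$ of $C(\mathbb R^n,Y)$. It is *$G$-invariant* if $g.F$ has the law of $F$ for all $g\in G$. It is *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent, and *finitely dependent* if this holds for some $r>0$. A stationary finitely dependent field is mixing, so its translation-invariant functions are almost surely constant.

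## 3. Invariant Fields of Finite Range

Let $Y_0$ be a connected component of $Y$ that is preserved by $\rho(H)$. Let $p:M\to Y_0$ be its universal cover, with deck group $\Gamma\cong\pi_1(Y_0)$, and fix $y_0\in M$. The lifts of the fiber group form the group
$$\widetilde H=\{(h,u):h\in H,\ u\in\mathrm{Homeo}(M),\ p\circ u=\rho(h)\circ p\}.$$
The map $(h,u)\mapsto(h,u(y_0))$ identifies it with the covering space $\{(h,y):p(y)=\rho(h)p(y_0)\}$ of $H$. In this way $\widetilde H$ is a Lie group acting smoothly on $M$, and $\widetilde H\to H$ is a covering with kernel $\Gamma$.

**Definition 1.** A component $Y_0$ is **liftable** if $\rho(H)$ preserves it and some compact subgroup $K\subset\widetilde H$ maps onto $H$.

An invariant component with finite fundamental group is always liftable, since $\widetilde H$ is then compact.

**Theorem 1.** *A $G$-invariant, finitely dependent, $Y$-valued stochastic field exists if and only if $Y$ has a liftable component. If $Y_0$ is liftable, then the following also hold.*

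*(a) For every $r>0$ there is an $r$-dependent $Y_0$-valued field with $C^\infty$ samples whose law is invariant under $F\mapsto\rho(h)F(g^{-1}\cdot)$ for all $h\in H$ and all isometries $g\in E(n)$.*

*(b) Let $P$ be any $G$-invariant law of a $Y_0$-valued field, and let $R,\varepsilon>0$. There is a $G$-invariant, finitely dependent, $Y_0$-valued field whose restriction to the ball $B_R$ is within total variation distance $\varepsilon$ of that of $P$.*

We prove this in Appendix B.3. The next two sections state its ingredients.

## 4. Lifting Stationary Fields

Since $\mathbb R^n$ is simply connected, every sample of a $Y_0$-valued field $F$ lifts to $M$, and $\Gamma$ permutes the lifts freely and transitively. Define a $\sigma$-finite measure on $\widetilde\Omega=C(\mathbb R^n,M)$ by
$$\mu(B)=\mathbb E\,\#\{\text{lifts of }F\text{ that lie in }B\}.\tag{1}$$

**Theorem 2.** *If $F$ is stationary and finitely dependent, there is a Borel set $B\subset\widetilde\Omega$ with $0<\mu(B)<\infty$ that is translation invariant up to null sets.*

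The proof is in Appendix B.2. The number of lifts in $B$ is almost surely constant, so the normalised restriction of $\mu$ to $B$ is the law of a stationary lift of $F$. When $F$ is $G$-invariant, the stabiliser of a smallest such $B$ will be the group $K$ of Definition 1.

## 5. Invariant Random Interpolation

Let $V$ be a countable totally ordered set. A *simplex* $\sigma$ is a finite non-empty subset of $V$, identified with a standard simplex through the order. We write $\Delta^V$ for the union of all simplices, that is, the set of finitely supported probability vectors on $V$.

A *noise* is an independent family $(\xi_\sigma)$ of variables in standard Borel spaces, where the law of $\xi_\sigma$ depends only on $\dim\sigma$. Put $\xi|\sigma=(\xi_\tau)_{\tau\subset\sigma}$. A quantity $x(\sigma)$ is *local* if it is a Borel function of $\xi|\sigma$, and this function depends only on $\dim\sigma$.

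**Theorem 3.** *Let a compact Lie group $K$ act continuously on a simply connected smooth manifold $M$, and let $y_0\in M$. There is a noise, containing a Haar-distributed $k_v\in K$ at each vertex, and a random map $f:\Delta^V\to M$, continuous on each simplex, such that:*

1. *$f(v)=k_vy_0$ for all $v\in V$;*
2. *$f|\sigma$ is local;*
3. *$(kf,(kk_v)_v)$ has the same law as $(f,(k_v)_v)$ for every $k\in K$.*

*The noise laws and the local functions do not depend on $V$.*

Appendix B.1 contains the proof. The rest of this section explains it.

### 5.1 The rule cannot be equivariant

Take $K=\{\pm1\}$, $M=S^{d-1}$ and $|V|=d+1$. Suppose that each noise space had a measure-preserving involution $\iota$, and that applying all of them turned $f$ into $-f$.

For a sign vector $\epsilon$, let $\xi^\epsilon$ be obtained by applying $\iota$ to those $\xi_\tau$ with $\epsilon_{\min\tau}=-1$. On the $d$-sphere $\{a:\sum_v|a_v|=1\}$ consider the map $a\mapsto f_{\xi^{\operatorname{sign}a}}((|a_v|)_v)$. By locality it is almost surely well defined and continuous. It is also odd, which contradicts the Borsuk–Ulam theorem.

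### 5.2 Masking

Consider $M=S^3$ with total volume one, and $K=SO(4)$. Edges, triangles and tetrahedra can be filled equivariantly. A 4-simplex can be filled only if the signed volumes of its five tetrahedra sum to zero.

Suppose that each triangle carries a number $b\in[0,1)$, and that the volume of each tetrahedron equals the coboundary $\delta b$ modulo one. We can then change the fillings to make the volumes exactly $\delta b$, after which every 4-simplex can be filled.

A local choice of $b$ is the volume of a cone from the triangle to $y_0$. This choice favours $y_0$. Now add $\delta\beta$ modulo one, with $\beta$ independent and uniform on the edges. The result is still local. It is also a uniformly distributed solution of the congruence, so its law no longer involves $y_0$.

The proof extends this device to every homotopy group $\pi_q(M)$ with $q\ge2$. The free part of $\pi_q$ needs a mask $\beta$ on simplices of dimension $q-2$. There are no such simplices for $q=1$, which is why the fundamental group behaves differently.

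### 5.3 Full construction

The field of Theorem 1(a) is obtained as follows.

1. Take a Poisson process as the vertex set $V$.
2. Map $\mathbb R^n$ to $\Delta^V$ by a partition of unity of bounded range.
3. Apply $f$ and project from $M$ to $Y_0$.
4. Smooth the result at a locally chosen scale.

## 6. Related Work

**Invariant stochastic fields.** Our setting is that of Holderrieth et al. (2021). The second-order theory of isotropic tensor fields is developed by Malyarenko and Ostoja-Starzewski (2019). These classifications concern means and covariances, and do not decide whether a pointwise constraint can be met.

**Finitely dependent processes.** The closest earlier work is on lattices. Holroyd and Liggett (2016) constructed stationary finitely dependent colourings, and Holroyd (2023) obtained isometry-invariant ones. Holroyd, Schramm and Wilson (2017) used height functions to exclude such 3-colourings of $\mathbb Z^2$. Chandgotia and Thorat (2026) study existence, and obstructions from cocycles, for more general subshifts.

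Our comparison of two parallel segments comes from the height function argument of Holroyd, Schramm and Wilson. We combine it with a weak mixing argument familiar from cocycle rigidity (Furman, 2007). We are not aware of an earlier existence theorem for general compact symmetry groups and targets, or of an earlier answer for isotropic vector fields in all dimensions.

**Disorder without defects.** Motrunich and Vishwanath (2004) and Pace et al. (2023) study disordered phases of sigma models in which singularities are suppressed, using simulation and field theory. Auxiliary circle-valued gauge fields are standard there, and Chen (2024) develops higher lattice versions for targets such as $S^3$. Our masks are random gauge transformations of such fields. What we add is an induction that keeps both exact independence and exact invariance through all homotopy groups. Noise indexed by simplices is borrowed from the Aldous–Hoover representation (Kallenberg, 2005).

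## 7. Examples

Both corollaries below are proved in Appendix B.4.

### 7.1 Zeros

**Corollary 1.** *A $G$-invariant finitely dependent field of type $\rho$ without zeros exists if and only if $d\ge3$ or $\rho$ fixes a non-zero vector. In all other cases, every continuous $G$-invariant finitely dependent field has a zero almost surely.*

For vector fields in the plane, a single non-trivial rotation in $H$ therefore forces calm points. No smoothness or moment assumption is needed. For every $n\ge3$, even or odd, there is a smooth, $E(n)$-invariant, finitely dependent field of unit vectors.

### 7.2 Frames and covariance activations

Let $A$ be a field of $d\times d$ matrices whose columns have type $\rho$.

**Corollary 2.** *There is a continuous, $G$-invariant, finitely dependent field $A$ with $AA^T$ positive definite everywhere if and only if $\rho$ is trivial, or $d\ge3$ and $\det\rho\equiv1$. Otherwise every such field has $\det A(x)=0$ somewhere, almost surely.*

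Consider a SteerCNP in the continuum, whose decoder has a bounded receptive field and continuous output. If its input is an invariant finitely dependent field, so is its covariance factor $A$. For planar wind and any non-trivial fiber group, the predicted covariance is then singular somewhere, for every choice of weights. The implementation of Holderrieth et al. smooths the grid values of $AA^T$ after the activation, and the corollary does not apply to that smoothed output.

## 8. Limitations and Future Work

Finite dependence cannot be replaced by exponential decay of correlations. Let $W$ be Lévy's Brownian field on $\mathbb R^2$ and let $\Theta$ be an independent uniform angle. The unit vector field with angle $W+\Theta$ is $E(2)$-invariant and has covariance $\frac12e^{-|x-x'|/2}I$. We do not know the weakest mixing condition that forces zeros.

The fields we construct are neither Gaussian nor given by a Gibbs specification, and we have no useful bounds on their derivatives. Posterior inference under these priors is not addressed.

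## 9. Conclusion

Whether a pointwise constraint is compatible with invariance and finite dependence is decided by the action of the fiber group on components and on the universal cover. The fundamental group gives a real obstruction, which forces planar wind fields to have calm points. All higher obstructions can be removed by local randomisation.

## Appendix A. Basics of Obstruction Theory

A $q$-cochain assigns an element of an abelian group to every $q$-simplex. Its coboundary is $\delta x(\sigma)=\sum_i(-1)^ix(\partial_i\sigma)$, where $\partial_i$ deletes the $i$-th vertex.

Let $M$ be simply connected and $q\ge2$. Then $\pi_q(M)$ is the set of free homotopy classes of maps $S^q\to M$. A compact Lie group acting on $M$ acts on $\pi_q(M)$ through its finite group of components.

A map $\Phi$ from the $q$-skeleton of a complex to $M$ has the *obstruction cochain* $c(\omega)=[\Phi|\partial\omega]\in\pi_q(M)$, where $\dim\omega=q+1$. The map extends over $\omega$ exactly when $c(\omega)=0$. Two maps on a $q$-simplex that agree on its boundary have a *difference class* in $\pi_q(M)$. We use two standard facts (Davis and Kirk, 2001, Ch. 7).

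* **(O1)** $\delta c=0$.
* **(O2)** If $\Phi$ is changed inside the $q$-simplices, with difference classes given by a cochain $D$, then $c$ becomes $c+\delta D$.

We need to choose fillings measurably and within compact families.

**Lemma 1.** *Let $M$ be a smooth manifold and $B$ a closed $q$-ball, $q\ge1$. Each of the following choices can be made by a Borel map $\mathcal A\to C(B,M)$ with relatively compact image.*

*(a) Given a compact set $\mathcal A\subset C(\partial B,M)$ of extendable maps, choose an extension of each.*

*(b) Given that $M$ is simply connected, $q\ge2$, $\alpha\in\pi_q(M)$ and $\mathcal A\subset C(B,M)$ is compact, choose for each $u\in\mathcal A$ a map with the same boundary values and difference class $\alpha$ from $u$.*

*Proof.* Embed $M$ in a Euclidean space, with a neighbourhood retraction $\mathrm{pr}$. For a vector-valued function $w$ on $\partial B$, put $Ew(tx)=tw(x)$ for $x\in\partial B$ and $0\le t\le1$.

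Fix $u_0\in\mathcal A$ and a valid choice $w_0$ for it. For $u$ in a small closed neighbourhood of $u_0$, the map $\mathrm{pr}\circ\big(w_0+E((u-u_0)|\partial B)\big)$ is defined, depends continuously on $u$, and has the boundary values of $u$. In case (b) its difference class from $u$ is $\alpha$, because nearby maps are homotopic. Cover $\mathcal A$ by finitely many such neighbourhoods and use the first one containing $u$. ∎

Since nearby maps are homotopic, the extendable maps form a closed set, and a compact family of maps meets only finitely many homotopy classes.

## Appendix B. Proofs

### B.1 Proof of Theorem 3

All identities are almost sure. They concern one simplex at a time, so we may verify them for $V=\mathbb Q$. A local quantity is *bounded* if its values lie in a deterministic compact set. For a discrete group this means that it takes finitely many values.

**Step 1: Records.** We start with the noise $(k_v)$ and write $k_\sigma=k_{\min\sigma}$.

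A *record* $\mathcal R$ is a finite list of local quantities, each defined on the simplices of one dimension $\ge1$, which includes the edge quantity $k_v^{-1}k_w$, $v<w$. We write $\mathcal R|\sigma$ for its values on all faces of $\sigma$. Nothing is recorded on a vertex.

The record is *sealed* if, for all $\tau\subset\sigma$, the conditional law of $\mathcal R|\sigma$ given $\xi|\tau$ is a function of $\mathcal R|\tau$. Equivalently, $\mathcal R|\sigma$ and $\xi|\tau$ are conditionally independent given $\mathcal R|\tau$. For a bounded function $X$ of $\xi|\tau$, this gives
$$\mathbb E\big[X\,\big|\,\mathcal R|\sigma\big]=\mathbb E\big[X\,\big|\,\mathcal R|\tau\big].\tag{2}$$

The initial record, consisting of the $k_v^{-1}k_w$ alone, is sealed. Indeed, $\mathcal R|\sigma$ is a function of $\mathcal R|\tau$ and $(k_\tau^{-1}k_v)_{v\in\sigma\setminus\tau}$, and the latter family is independent of $\xi|\tau$.

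A local quantity $x$ with values in a $K$-space is *visible* if $k_\sigma^{-1}x(\sigma)$ is a function of $\mathcal R|\sigma$. Visibility persists when the record is enlarged. For $\tau\subset\sigma$, the element $k_\sigma^{-1}k_\tau$ is a function of $\mathcal R|\sigma$. Hence equivariant operations, such as sums, coboundaries and gluing maps along faces, preserve visibility.

If $x$ is visible and $s$ is any Borel map between $K$-spaces, then $k_\sigma s(k_\sigma^{-1}x(\sigma))$ is visible too. We call this *applying $s$ in the frame*.

**Step 2: Masking keeps the record sealed.** *Let $\mathcal R$ be sealed, and let $A$ be a torus or a finite abelian group on which $K$ acts by automorphisms. Let $e$ be a local $A$-valued $m$-cochain, $m\ge1$, with $\delta e$ visible. Add to the noise independent Haar variables $\beta$ in $A$ on the $(m-1)$-simplices, and put $b=e+\delta\beta$. Then the record $\mathcal R'$ obtained by adding $k_\eta^{-1}b(\eta)$ is sealed.*

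Fix $\tau\subset\sigma$ and let $v=\min\tau$. Let $S$ be the set of $m$-faces of $\sigma$ that contain $v$ and do not lie in $\tau$. Put $w=(k_v^{-1}b(\eta))_{\eta\in S}$.

If an $m$-face $\eta$ does not contain $v$, the identity $\delta b(\eta\cup v)=\delta e(\eta\cup v)$ expresses $b(\eta)$ through $\delta e$ and the values of $b$ on faces containing $v$. Therefore $\mathcal R'|\sigma$ is a function of $\mathcal R|\sigma$, $\mathcal R'|\tau$ and $w$.

For $\eta\in S$, the value $b(\eta)$ is $\pm\beta(\eta\setminus v)$ plus terms involving only the old noise and the values of $\beta$ on faces containing $v$. The faces $\eta\setminus v$ are distinct, do not contain $v$, and do not lie in $\tau$. Conditioning on all the noise except the variables $\beta(\eta\setminus v)$ shows that $w$ is Haar distributed and independent of $(\xi|\sigma,\beta|\tau)$, where $\xi$ denotes the old noise.

Also, $\beta|\tau$ is independent of $\xi|\sigma$. So, given $(\xi|\tau,\beta|\tau)$, the law of $(\mathcal R|\sigma,w)$ is a function of $\mathcal R|\tau$. This proves the claim.

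**Step 3: Real cochains.** *Let $\mathcal R$ be sealed and $W$ a finite-dimensional real representation of $K$. Let $z$ be a bounded local $W$-valued $q$-cochain, $q\ge1$, with $\delta z$ visible. Then $z=a+\delta e$, where $a$ and $e$ are bounded and local, and $a$ is visible.*

Define $a(\tau)=k_\tau\,\mathbb E\big[k_\tau^{-1}z(\tau)\,\big|\,\mathcal R|\tau\big]$. If $\tau$ is a facet of $\sigma$, then (2) gives
$$\mathbb E\big[k_\sigma^{-1}z(\tau)\,\big|\,\mathcal R|\sigma\big]=k_\sigma^{-1}k_\tau\,\mathbb E\big[k_\tau^{-1}z(\tau)\,\big|\,\mathcal R|\sigma\big]=k_\sigma^{-1}a(\tau).$$
Take the alternating sum over facets. Since $\delta z$ is visible, we obtain $\delta z=\delta a$. Thus $z'=z-a$ is a cocycle.

For a $(q-1)$-simplex $\eta$, put $e(\eta)=\mathbb E\big[z'(v\cup\eta)\,\big|\,\xi|\eta\big]$ with any $v<\min\eta$. This is local and does not depend on $v$. For a $q$-simplex $\tau$ and $v<\min\tau$, the cocycle identity reads
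$$z'(\tau)=\sum_i(-1)^iz'(v\cup\partial_i\tau).$$
Condition on $\xi|\tau$. The only noise shared by $\tau$ and $v\cup\partial_i\tau$ is $\xi|\partial_i\tau$, so the right side becomes $\delta e(\tau)$. Hence $z'=\delta e$.

**Step 4: Discrete cochains.** *Let $\mathcal R$ be sealed, and let $\Pi$ be a discrete abelian group on which $K$ acts through its group of components. Let $z$ be a bounded local $\Pi$-valued $q$-cochain, $q\ge2$, with $\delta z$ visible. Then the noise and the record can be enlarged, keeping the record sealed, so that $z+\delta\gamma$ is visible for some bounded local $\Pi$-valued cochain $\gamma$.*

Replace $\Pi$ by the invariant subgroup generated by the values of $z$, which is finitely generated. Let $T$ be its torsion subgroup, and put $\Lambda=\Pi/T$ and $W=\Lambda\otimes\mathbb R$. A bar denotes reduction modulo $T$.

*The free part.* By Step 3, $\bar z=a+\delta e$. Modulo $\Lambda$ we have $\delta e=-a$, which is visible. As $q-1\ge1$, Step 2 applies with $A=W/\Lambda$ and makes $b=(e\bmod\Lambda)+\delta\beta$ visible.

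Choose a bounded Borel section $s:W/\Lambda\to W$. Applying it to $b$ in the frame gives a bounded visible $\hat b$ with $\hat b\equiv b$ modulo $\Lambda$. The bounded local cochain
$$\gamma_0=\hat b-e-\delta(s\circ\beta)$$
vanishes modulo $\Lambda$, so it takes finitely many values, all in $\Lambda$. Moreover, $\bar z+\delta\gamma_0=a+\delta\hat b$ is visible.

*The torsion part.* Choose a set-theoretic section $s':\Lambda\to\Pi$ and put $z_1=z+\delta(s'\circ\gamma_0)$. Then $\bar z_1$ is visible. Applying $s'$ to it in the frame gives a visible cochain $u$ with $\bar u=\bar z_1$.

The cochain $z_1-u$ has values in the finite group $T$, and its coboundary $\delta z-\delta u$ is visible. Step 2 makes $z_1-u+\delta\beta'$ visible for a new mask $\beta'$. We can therefore take $\gamma=s'\circ\gamma_0+\beta'$.

**Step 5: Induction over skeleta.** Add a vertex $*$, smaller than all others and carrying no noise. At stage $j$ we will have a sealed record and an $M$-valued map $\Phi$ with $\Phi(*)=y_0$. It is defined and continuous on the cones $*\sigma$, for all $\sigma\subset V$ of dimension at most $j$, and it satisfies:

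* $\Phi|\sigma$ is bounded and visible;
* $\Phi|{*\sigma}$ is a bounded local quantity of $\sigma$.

At stage $0$, put $\Phi(v)=k_vy_0$ and join this point to $y_0$ by Lemma 1(a).

Suppose that stage $q-1$ is complete, and let $\dim\sigma=q$. The map $\Phi|\partial\sigma$ is bounded and visible. It is extendable, because it extends over the cone on $\partial\sigma$. Fill $\sigma$ by applying Lemma 1(a) in the frame. Now $\Phi$ is defined on the $q$-skeleton of the simplex on $V\cup\{*\}$.

If $q=1$, then $\Phi|\partial(*\sigma)$ is extendable because $M$ is simply connected.

If $q\ge2$, let $c$ be the obstruction cochain and put $z(\sigma)=c(*\sigma)$. This cochain is bounded and local. For a $(q+1)$-simplex $\omega\subset V$, fact (O1) on $*\omega$ gives $\delta z(\omega)=c(\omega)=[\Phi|\partial\omega]$, which is visible. Step 4 supplies $\gamma$ such that $\alpha=z+\delta\gamma$ is bounded and visible.

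Using Lemma 1(b) in the frame, change $\Phi$ on each $q$-simplex $\sigma\subset V$ by the difference class $-\alpha(\sigma)$. Using it directly, change $\Phi$ on each $q$-simplex $*\tau$ by $-\gamma(\tau)$. The two listed properties persist. By (O2), the obstruction on $*\sigma$ becomes
$$z(\sigma)-\alpha(\sigma)+\delta\gamma(\sigma)=0.$$

In either case Lemma 1(a) now fills $*\sigma$, and stage $q$ is complete.

**Step 6: Invariance.** The values of $\Phi$ on a $j$-simplex of $V$ never change after stage $j$, and each dimension receives new noise only finitely often. Let $f$ be the resulting map on $\Delta^V$. Properties 1 and 2 hold by construction.

Fix $\sigma$, and take the record at stage $\dim\sigma$. By visibility, $(f|\sigma,(k_v)_{v\in\sigma})$ is obtained by letting $k_\sigma$ act on a function of $\mathcal R|\sigma$. Apply the definition of a sealed record with $\tau=\{\min\sigma\}$. Nothing is recorded on $\tau$, so $\mathcal R|\sigma$ is independent of $k_\sigma$. Left invariance of Haar measure gives property 3 on $\sigma$, and hence on $\Delta^V$. ∎

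### B.2 Proof of Theorem 2

Let $F$ be $r$-dependent. A Borel fundamental domain for the countable group $\Gamma$ gives a Borel map $\ell:M\to\Gamma$ with $\ell(\gamma y)=\gamma\ell(y)$. For a lift $\widetilde F$, put
$$c(x,x')=\ell(\widetilde F(x))^{-1}\ell(\widetilde F(x')).$$
This does not depend on the lift. It is determined by $F$ on the segment $[x,x']$, and it satisfies $c(x,x')c(x',x'')=c(x,x'')$. Write $\nu_x$ for the law of $c(0,x)$.

**Step 1: The laws $\nu_x$ do not spread out.** Choose a finite set $S\subset\Gamma$ with $\nu_w(S)\ge3/4$ for both $w=2re_1$ and $w=2re_2$.

Given $x$, one of these two vectors $w$ is at distance at least $\sqrt2\,r$ from $\mathbb Rx$. For this $w$, the variables $c(0,x)$ and $c(w,w+x)$ are independent, and both have law $\nu_x$. Going around the parallelogram gives
$$c(w,w+x)=c(0,w)^{-1}\,c(0,x)\,c(x,x+w).$$
With probability at least $1/2$, both $c(0,w)$ and $c(x,x+w)$ lie in $S$. By Cauchy–Schwarz,
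$$\frac12\le\sum_{s,s'\in S}\sum_{\gamma}\nu_x(\gamma)\,\nu_x(s^{-1}\gamma s')\le|S|^2\sum_\gamma\nu_x(\gamma)^2.\tag{3}$$

**Step 2: An equivariant map into Hilbert space.** The shifts $\theta_x\omega=\omega(\cdot+x)$ and the deck transformations commute and preserve $\mu$. They act unitarily on the separable space $\mathcal H=L^2(\widetilde\Omega,\mu)$. Write $U_x\varphi=\varphi\circ\theta_x^{-1}$. This representation is strongly continuous, as is every measurable unitary representation of a Lie group on a separable Hilbert space.

Let $\mathcal E$ be the Hilbert space of Borel $\Gamma$-equivariant maps $\Psi:\widetilde\Omega\to\mathcal H$ with finite squared norm $\mathbb E\|\Psi(\widetilde F)\|^2$. Translations act unitarily on $\mathcal E$ by $(T_x\Psi)(\omega)=U_x^{-1}\Psi(\theta_x\omega)$.

Let $\Psi_0(\omega)$ be the indicator of $\{\omega':\ell(\omega'(0))=\ell(\omega(0))\}$, a set of measure one. Then $(T_x\Psi_0)(\omega)$ is the indicator of $\{\omega':\ell(\omega'(x))=\ell(\omega(x))\}$. By (3),
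$$\langle\Psi_0,T_x\Psi_0\rangle=\sum_\gamma\nu_x(\gamma)^2\ge\frac1{2|S|^2}\qquad\text{for all }x.$$
The element $\Psi$ of least norm in the closed convex hull of $\{T_x\Psi_0\}$ is therefore non-zero. It is unique, hence fixed by every $T_x$. So, for every $x$,
$$\Psi(\theta_x\omega)=U_x\Psi(\omega)\quad\text{for }\mu\text{-almost all }\omega.\tag{4}$$

**Step 3: The map takes values in one orbit.** Let $F'$ be an independent copy of $F$, and put
$$D=\inf_{\gamma\in\Gamma}\|\Psi(\widetilde F)-\gamma\Psi(\widetilde F')\|.$$
By (4), $D$ is a translation-invariant function of the stationary finitely dependent field $(F,F')$. It is therefore almost surely constant. Separability of $\mathcal H$ gives $\mathbb P(D<\varepsilon)>0$ for all $\varepsilon>0$, so $D=0$.

By Fubini's theorem there is $\varphi\in\mathcal H$, necessarily non-zero, such that almost all values of $\Psi$ lie in the closure of $\Gamma\varphi$. The representation of $\Gamma$ on $\mathcal H$ is a multiple of the regular one. Hence $\gamma_i\varphi\to0$ weakly along any sequence of distinct elements, and no such sequence converges in norm. The orbit $\Gamma\varphi$ is thus closed.

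Now (4) shows that $U_x\varphi\in\Gamma\varphi$ for every $x$. A continuous map from $\mathbb R^n$ to a countable metric space is constant, so $U_x\varphi=\varphi$. For small $t>0$, the set $B=\{|\varphi|>t\}$ has the required properties. ∎

### B.3 Proof of Theorem 1

**Step 1: Necessity.** Let $F$ be $G$-invariant and finitely dependent. The component of $Y$ containing its values is a translation-invariant random variable, so it is a deterministic $Y_0$. Invariance of the law shows that $\rho(H)$ preserves $Y_0$.

Let $(h,u)\in\widetilde H$ act on $\widetilde\Omega$ by $\omega\mapsto u\circ\omega\circ h^{-1}$. This maps the lifts of $F$ bijectively to the lifts of $h.F$, so it preserves the measure (1). It also normalises the translations. In the rest of this step, sets are identified up to null sets.

For a translation-invariant set $B$, the number of lifts of $F$ in $B$ is almost surely constant, and so equals $\mu(B)$. By Theorem 2, we can choose such a $B$ whose measure is a positive integer $m$, as small as possible. By minimality, any two $\widetilde H$-translates of $B$ are equal or disjoint. The stabiliser $K$ of $B$ has three properties.

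* *It is open.* The function $k\mapsto\|1_{kB}-1_B\|^2$ is continuous and takes only the values $0$ and $2m$.
* *It maps onto $H$.* Almost every sample has a lift in $B$, so the sets $\gamma B$ cover $\widetilde\Omega$. For each $k\in\widetilde H$ we thus have $kB=\gamma B$ for some $\gamma$, and $\gamma^{-1}k\in K$.
* *It meets $\Gamma$ in a finite group.* Indeed, $K\cap\Gamma$ acts freely on the $m$ lifts that lie in $B$.

So $K$ is a finite cover of $H$, and is compact.

**Step 2: A continuous field.** Let $Y_0$ be liftable, with compact group $K$, and fix $L>0$ and $\kappa\in(0,1)$. Let $V$ be a Poisson process on $\mathbb R^n\times[0,\infty)$ whose intensity is $L^{-n}$ times Lebesgue measure. Order its points $v=(x_v,m_v)$ by their marks $m_v$, which are almost surely distinct. Define
$$s_v(x)=e^{-m_v}\big(1-|x-x_v|/L\big)_+,\qquad s^*(x)=\sup_vs_v(x).$$
Almost surely, on every compact set, $s^*$ is bounded away from zero and only finitely many $s_v$ exceed any given positive level. Hence the weights
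$$\lambda_v(x)\propto\big(s_v(x)-(1-\kappa)s^*(x)\big)_+$$
form a continuous, locally finite partition of unity.

Given $V$, sample $f$ and $(k_v)$ from Theorem 3, and set $F_0(x)=p(f(\lambda(x)))$. This field is continuous. The value $F_0(x)$ depends only on the points with $|x_v-x|<L$ and on the noise of the simplices they span. So $F_0$ is $2L$-dependent.

The law of $F_0$ is invariant under isometries of the argument, because the Poisson process is. It is invariant under $\rho(H)$ acting on the values, by property 3 of Theorem 3 and because $K$ maps onto $H$.

**Step 3: Smoothing.** By the equivariant tubular neighbourhood theorem (Bredon, 1972, Ch. VI), $Y_0$ has an invariant open neighbourhood $U\subset\mathbb R^d$ with a smooth equivariant retraction $\mathrm{pr}:U\to Y_0$. Put $\epsilon(y)=\min\{1,\operatorname{dist}(y,\mathbb R^d\setminus U)\}$.

Let $\phi$ be a smooth radial probability density supported in the unit ball. For $j\ge1$, let $F_j$ be the mollification of $F_0$ by $\phi$ at scale $2^{-j}$. Let $J(x)$ be the least $j\ge1$ such that $|F_j-F_0|\le\epsilon(F_0)/2$ on the closed unit ball around $x$. The function $J$ is Borel and locally bounded. Define
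$$F(x)=\mathrm{pr}\Big(\int\phi(x-x')\,F_{J(x')}(x)\,dx'\Big).$$

The integral is within $\epsilon(F_0(x))/2$ of $F_0(x)$, so it lies in $U$. It equals the locally finite sum $\sum_j(\phi*1_{\{J=j\}})F_j$, so it is smooth. The map $F_0\mapsto F$ commutes with $E(n)\times H$ and uses only values within distance $3$. Hence $F$ is invariant and finitely dependent. Rescaling space gives any range $r$. This proves (a), and with it sufficiency.

**Step 4: Approximation.** Apply Lemma 1(a) on countably many compact sets covering $Y_0$. This gives a Borel choice of a path from $p(y_0)$ to each point of $Y_0$.

For $X\in C(\mathbb R^n,Y_0)$, define a homotopy $N(X;x,u)$ as follows. For $0\le u\le\frac12$ it follows the chosen path from $p(y_0)$ to $X(0)$. For $\frac12\le u\le1$ it equals $X((2u-1)x)$.

In the construction of Step 2, attach an independent sample $X_v\sim P$ to each vertex. Let $h_v\in H$ be the image of $k_v$, and put
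$$u_v(x)=\min\Big\{1,\Big(\frac{s_v(x)-\sup_{w\ne v}s_w(x)}{\kappa\,s^*(x)}-1\Big)_+\Big\}.$$
The functions $u_v$ are continuous, and the sets $\{u_v>0\}$ are disjoint and locally finite. On $\{u_v>0\}$ we have $\lambda_v=1$, so $F_0=\rho(h_v)p(y_0)$ there. We therefore obtain a continuous field by setting
$$F(x)=\rho(h_v)\,N\big(X_v;\,h_v^{-1}(x-x_v),\,u_v(x)\big)\quad\text{if }u_v(x)>0,$$
and $F=F_0$ elsewhere. It is again $2L$-dependent.

Let $g=t_{x'}h$, and let $k\in K$ lie over $h$. Replace $(x_v,k_v,f)$ by $(gx_v,kk_v,kf)$, keeping the marks and the $X_v$. This preserves the joint law and turns $F$ into $g.F$. So $F$ is $G$-invariant.

Almost surely, the largest score at the origin strictly exceeds the second largest, and their joint law does not depend on $L$. Choose $\kappa$ so that the gap exceeds $3\kappa s^*(0)$ with probability at least $1-\varepsilon/2$. Changing $L$ only dilates the scores. By continuity, for large $L$ there is, with probability at least $1-\varepsilon$, a vertex $v$ with $u_v\equiv1$ on $B_R$.

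On this event, $F=(t_{x_v}h_v).X_v$ on $B_R$. The event and the element $t_{x_v}h_v$ are determined independently of the attached samples, and $P$ is $G$-invariant. Conditionally on the event, $F|B_R$ therefore has the same law as under $P$. This proves (b). ∎

### B.4 Proofs of Corollaries 1 and 2

Taking all values in a given invariant open set is a translation-invariant event, so it has probability zero or one. It suffices to decide liftability.

**Corollary 1.** If $d\ge3$, the sphere $S^{d-1}$ is simply connected and hence liftable. A non-zero fixed vector gives a constant field.

Conversely, suppose that $\mathbb R^d\setminus\{0\}$ has a liftable component. If $d=1$, preserving a component makes $\rho$ trivial. If $d=2$, use the radius and a real angle as coordinates on the universal cover. The group $\widetilde H$ fixes the radius and acts on the angle by isometries of $\mathbb R$. A compact group acting in this way fixes the barycentre of any orbit. The corresponding vector in $\mathbb R^2$ is fixed by $\rho(H)$.

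**Corollary 2.** The components of $\mathrm{GL}(d)$ are preserved exactly when $\det\rho\equiv1$. For $d\ge3$ they have fundamental group $\mathbb Z/2$, and so are liftable whenever they are preserved. For $d\le2$, the first column of $A$ has no zeros, so $\rho$ fixes a non-zero vector by Corollary 1. Together with $\det\rho\equiv1$, this makes $\rho$ trivial. For trivial $\rho$ we may take $A=I$. ∎
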